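# The Minimax Value of Logged Data for Online Bandit Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much regret can a given observational log save? Ye, Lin, Xie and Lui bounded the regret of bandit algorithms that use causal estimates from a log, and proved a sublinear bound for a forest-based bandit without a log. We determine the minimax regret of both of their decision problems up to constant factors, for every logged design, number of actions and horizon. No overlap is assumed and no logarithmic factor is lost. For context-independent decisions, the result holds for every symmetric convex model of bounded outcomes. For contextual decisions with Hölder means, one forest algorithm attains the minimax regret and adapts to an unknown margin condition.

## 1 Introduction

A company that starts an online experiment usually has a log of past decisions. The log is rarely balanced: an action may have been tried often on some users and never on others. The question is: *what is the smallest regret achievable with this particular log?*

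**Example 1.** A company serves $T$ users and must choose one of two ad placements before seeing each user's type. A fraction $T^{-1/2}$ of the users belong to a type that is absent from the log. For the other type, the log has $T^2$ records of each placement.

| Strategy | Log only | Online feedback only | Our method |
|---|---|---|---|
| Order of worst-case regret | $T^{1/2}$ | $T^{1/2}$ | $T^{1/4}$ (optimal) |

Ye et al. [1] convert a log into virtual plays of a bandit algorithm. Their bound for matching is governed by the worst-covered type, so it shows no saving in Example 1. Their forest theorem (Theorem 7 of [1]) does not use the log. For Lipschitz means in dimension $d$, it gives regret $T^{1-A/(2+3A)+o(1)}$, where its hypotheses force $A/(2+3A)<1/(14d+3)$.

The closest later result is by Cai, Cai and Li [2]. They find the minimax rate over a class of logs, for a constant number of actions. Their rate improves on learning from scratch only if the logging probability of every action is bounded away from zero.

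Our contributions are:

- **General regret bounds.** We prove an upper bound that permits biased evaluators pooling offline and online data, and a lower bound that weighs the two sources differently (Theorems 1 and 2).
- **Optimal context-independent decisions.** We determine the minimax regret within universal constants, for every design and every symmetric convex outcome model (Theorem 3).
- **An optimal forest for every log.** Our main result, Theorem 4, gives the minimax contextual regret under a margin condition. Its constants do not depend on the log, the horizon or the number of actions. It yields new rates when overlap fails (Corollary 1).

All proofs are in the appendix.

## 2 Model & Problem Formulation

There are $K\ge2$ actions. Action $a$ has mean outcome $\mu(x,a)\in[-1,1]$ at context $x\in\mathcal X$. For a measure $\nu$, we write $\nu f=\int f\,d\nu$.

### 2.1 Model of Logged Data

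The log $\mathcal L$ consists of $I\ge0$ independent items $(x_i,a_i,y_i)$ with
$$\mathbb E[y_i\mid x_i,a_i]=\mu(x_i,a_i).$$
This identity is the consequence of ignorability that we use. The *design* is the law of the pairs $(x_i,a_i)$, which need not be identically distributed. It enters our bounds through the measures
$$\nu_a(S)=\sum_i\mathbb P[x_i\in S,\ a_i=a].$$

The decision maker knows these measures. This covers a known logging distribution. It also covers an unknown one: condition on the observed pairs, so that $\nu_a(S)$ is a count read from the log.

### 2.2 Model of Online Decision Environment

Users $t=1,\dots,T$ are i.i.d. and independent of the log. User $t$ has context $x_t\sim P$. Action $a_t$ produces an outcome $y_t$ with conditional mean $\mu(x_t,a_t)$. The horizon $T$ is known.

### 2.3 Online Decision Problems

**Context-independent decisions.** The action is chosen before $x_t$ is revealed. With $\mu_a=P\mu(\cdot,a)$, the regret is
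$$R=\mathbb E\sum_t\big(\max_a\mu_a-\mu_{a_t}\big).$$

**Contextual decisions.** The action may depend on $x_t$. With $\Delta_a(x)=\max_{a'}\mu(x,a')-\mu(x,a)$, the regret is
$$R=\mathbb E\sum_t\Delta_{a_t}(x_t).$$

In either problem, $R^*$ is the infimum over algorithms of the supremum of $R$ over the permitted outcome laws. The design and $P$ are held fixed.

## 3 General Algorithmic Framework

### 3.1 Algorithmic Framework

As in [1], we separate an evaluator from a bandit oracle. For context-independent decisions, the observations of each action can be drawn in advance as an i.i.d. sequence. Our evaluator returns an estimate $\hat\mu_{a,n}$ from the log and the first $n$ online observations of $a$. We describe its accuracy by a tolerance $\beta\ge0$ and residual variances $v_a>0$:
$$\big\|(|\hat\mu_{a,n}-\mu_a|-\beta)_+\big\|_{L^4}\le\sqrt{v_a/(n+1)}\qquad(0\le n<T).\tag{1}$$

> **Algorithm 1.** Set $\eta=\sqrt{\sum_av_a/T}$ and $u_{a,k}=v_a/(\eta^22^k)$. An action played $n$ times is in epoch $k$ if $2^k\le n+1<2^{k+1}$. Its index is then
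> $$\hat\mu_{a,2^k-1}+\eta\,u_{a,k}^{3/4}.$$
> In each round, play an action with the largest index.

### 3.2 Regret Analysis Framework

**Theorem 1 (General upper bound).** *Under (1), Algorithm 1 has*
$$R\le2\beta T+23\sqrt{T\textstyle\sum_av_a}.$$

Thus a log can help by reducing the variance of each future observation. This is what happens in Example 1.

The lower bound applies to both decision problems. Fix $\theta=1/32$, functions $f_a:\mathcal X\to[-1,1]$, and a mean function $\mu_0$ with $\mu_0(x,a)=0$ whenever $f_a(x)\ne0$. Let $\mathbb P_0$ be the model with outcomes in $\{-1,1\}$ and means $\mu_0$. Let $\mathbb P_{\pm a}$ add $\pm\theta f_a$ to the mean of action $a$. Write $\pi_t(a\mid x)$ for an algorithm's action probabilities given the log and the past.

**Theorem 2 (General lower bound).** *Let $\phi_1,\dots,\phi_K$ be nonnegative functions of the log and the online history that sum to one. Suppose that, for constants $V_a\ge0$,*
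$$\sum_t\int f_a(x)^2\pi_t(a\mid x)\,P(dx)\le V_a\phi_a.$$
*Put $\zeta_a=e^{-\nu_af_a^2}/(1+V_a)$ and $H=\sum_a\zeta_a$. If $H\ge1/2$, then*
$$\sum_a\frac{\zeta_a}{H}\Big(\mathbb E_{+a}[1-\phi_a]+\mathbb E_{-a}[\phi_a]\Big)\ge\frac18.$$

Here $\phi_a$ is the share of play given to action $a$. Logged information discounts an action exponentially. Online information discounts it only by a reciprocal, because the actions compete for the online rounds.

## 4 Case Study I: Context-independent Decision

Suppose that outcomes lie in $[-1,1]$ and that $P$ is known, as in the framework of [1]. Suppose each $\mu(\cdot,a)$ belongs to a known convex class $\mathcal F=-\mathcal F$ of measurable functions into $[-1,1]$. Define
$$H(\epsilon)=\sum_{a=1}^K\ \sup_{f\in\mathcal F:\ Pf\ge\epsilon}\frac{e^{-\nu_af^2}}{1+T\,Pf^2},\qquad \epsilon^*=\inf\{\epsilon>0:H(\epsilon)\le\tfrac12\},$$
where an empty supremum is zero.

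Our evaluator is a weighted sum $\sum w(x)y$ over the logged and online observations of an action. The weights balance the pooled sample against $P$, uniformly over $\mathcal F$. They solve the convex feasibility problem (5) in the appendix.

**Theorem 3 (Algorithm 1 + pooled weighting).** *For every design, $P$, $\mathcal F$, $K$ and $T$,*
$$\frac{T\epsilon^*}{512}\le R^*\le600\,T\epsilon^*.$$

The choice of $\mathcal F$ covers several settings.

- All functions into $[-1,1]$ give the settings of matching and inverse propensity weighting in [1], with zero propensities allowed.
- Constant functions give an ordinary bandit with $N_a$ logged plays of action $a$. Then $\epsilon^*$ is the root of $\sum_ae^{-N_a\epsilon^2}=(1+T\epsilon^2)/2$, capped at one.
- Hidden confounding with a known bias bound $\delta$ also fits. Place each logged context at a separate copy $x'$ of $x$, and require $|f(x')-f(x)|\le\delta$.

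In Example 1, $\epsilon^*$ lies between $T^{-3/4}$ and $4T^{-3/4}$ (Section A.6).

## 5 Case Study II: Contextual Decision

### 5.1 The Critical Radius

Let $\mathcal X=[0,1]^d$, and let $\mathbb B(x,h)$ be the closed sup-norm ball in $\mathbb R^d$.

**Assumption 1 (Regularity).** For some $s\in(0,1]$, we have $|\mu(x,a)-\mu(x',a)|\le\|x-x'\|_\infty^s$. Outcomes have conditional variance at most one. For some $\Lambda\ge1$, the law $P$ has density at most $\Lambda$, and $P(\mathbb B(x,h))\ge h^d/\Lambda$ for $x\in\operatorname{supp}P$ and $h\le1$.

**Assumption 2 (Margin).** For some $M\ge1$ and $\gamma\ge0$, and all $\delta>0$,
$$P\{x:\ 0<\Delta_a(x)\le\delta\text{ for some }a\}\le M\delta^\gamma.$$

Assumption 2 is vacuous when $\gamma=0$. After the outcomes are rescaled, the data model of the forest theorem in [1] satisfies both assumptions with $s=1$ and $\gamma=0$.

Define the *critical radius* $r(x)$ by
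$$H(x,h)=\frac{\sum_a\exp\{-h^{2s}\nu_a(\mathbb B(x,h))\}}{1+Th^{2s+d}},\qquad r(x)=\min\big\{1,\ \inf\{h>0:H(x,h)\le\tfrac12\}\big\}.$$
It depends on the design but not on any outcome.

### 5.2 Non-parametric Forest-based Online Decision Making

Put $h_j=2^{-j}$ and $\epsilon_j=2^{-js}$. Let $J(x)\ge0$ be the integer with $h_{J(x)+1}<r(x)\le h_{J(x)}$.

The forest has $B$ trees, where $B$ is the smallest odd integer larger than $d$. For $j\ge0$, the depth-$j$ nodes of tree $b\in\{0,\dots,B-1\}$ are the cubes
$$(b/B)\mathbf 1+h_j\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d,$$
that meet $\mathcal X$. The trees are honest, since their splits use no outcomes.

> **Algorithm 2 (Optimistic multi-action forest).** Set $c_0=\lceil(d+2)/s\rceil$.
>
> 1. For each depth-$j$ node $Q$ and action $a$, list the outcomes of $a$ with context in $Q$. Put logged items first, followed by online items in order of arrival.
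> 2. Cut the list into blocks of length $m_j=\lceil32\epsilon_j^{-2}\rceil$. Let $\ell_{Q,a}$ be the number of complete blocks, and let $\hat\mu_{Q,a}$ be a median of their means.
> 3. Let $U(x,a)$ be the minimum of $\hat\mu_{Q,a}+2\epsilon_j$ over all nodes $Q\ni x$ whose depth $j$ satisfies
> $$j\le J(x)\quad\text{and}\quad\ell_{Q,a}\ge c_0\,(J(x)-j+1).$$
> An empty minimum is $+\infty$.
> 4. Play an action maximizing $U(x_t,a)$, and update the lists.

The number of blocks required of a node depends only on its distance from the critical depth. This is why no factor $\log T$ or $\log K$ appears. The algorithm does not use $P$, $\Lambda$, $M$ or $\gamma$.

**Theorem 4 (Minimax regret of the forest).** *Define*
$$\Phi=T\int_0^1\min\big\{P(r^s>\epsilon),\ M\epsilon^\gamma\big\}\,d\epsilon.$$
*There are positive constants $c,C,M_0$, depending only on $d,s,\Lambda$, such that the following hold under Assumptions 1 and 2 for every design, $K$ and $T$.*

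1. *If $s\gamma\le d$, Algorithm 2 has $R\le C\Phi$.*
2. *If $s\gamma\le1$ and $M\ge M_0$, then $R^*\ge c\Phi$.*

*In particular, without a margin condition, $R^*\asymp T\int r^s\,dP$.*

With an empty log, $r=\min\{1,((2K-1)/T)^{1/(2s+d)}\}$. In the setting of [1], the regret is therefore $O(K^{1/(d+2)}T^{1-1/(d+2)})$. This exponent of $T$ was already known for binning algorithms [8, 9]. The new content of Theorem 4 is the sharp dependence on an arbitrary log.

The conditions of [2] imply $\nu_a(\mathbb B(x,h))\gtrsim\kappa Ih^{d+\tau}$ on the support of $P$, where $\kappa$ measures overlap, $\tau$ is a transfer exponent, and $K$ and $M$ are fixed. Then
$$r\lesssim\min\{T^{-1/(2s+d)},(\kappa I)^{-1/(2s+d+\tau)}\},$$
and $\Phi\le MT\sup_{\operatorname{supp}P}r^{s(1+\gamma)}$ is at most a constant times their rate. The next result has $\kappa=0$, where their rate gives no gain from the log.

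**Corollary 1 (Vanishing overlap).** *Let $s=1$, $K=2$, $\gamma\in[0,1]$, and fix $M\ge M_0$. Let logged and online contexts be uniform. Suppose the logging policy chooses action 1 with probability $x_{(1)}^\tau/2$, where $x_{(1)}$ is the first coordinate and $0<\tau<d+2$. For all $I,T\ge1$,*
$$R^*\asymp T\min\Big\{T^{-\frac{1+\gamma}{d+2}},\ I^{-\frac{1+\gamma}{d+2+\gamma\tau}}\Big\},$$
*with constants depending only on $d,\tau,M$.*

Without a margin condition, this log is worth as much as a randomized trial of the same size, up to constants. Under a margin condition, poor overlap costs a polynomial factor.

## 6 Related works

Shivaswamy and Joachims [3] and Banerjee et al. [4] study bandits initialized with historical data. Cheung and Lyu [5] and Sentenac et al. [6] determine the minimax regret for arbitrary counts per action, up to logarithmic factors. The models in [5, 6] have no covariates. Theorem 3 treats logs confounded by covariates and has no logarithmic gap. We do not treat the gap-dependent bounds of [5] or the comparison with the logging policy in [6].

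Rigollet and Zeevi [8] and Perchet and Rigollet [9] established the nonparametric rates without a log. Our lower bound uses the disjoint-bump construction familiar from that literature. Suk and Kpotufe [7] and Cai et al. [2] study covariate shift through a transfer exponent. The latter also adapt to unknown smoothness under self-similarity, which we do not. Deng et al. [10] prove regret bounds for Bayesian tree ensembles. Our forest has fixed splits, unlike the Wager–Athey forests [11] used in [1], and we do not reanalyze the algorithm of [1].

Several of our tools come from earlier work. Algorithm 1 follows the idea of MOSS [12]. The duality behind our weights is due to Donoho [13], and related weights are used in causal inference [14, 15]. Shifted trees are from Chan [16], median-of-means bandit indices from Bubeck et al. [17], and a separate choice of scale for each action from Reeve et al. [18]. The critical radius is a bandit counterpart of the spread function of Schmidt-Hieber and Zamolodtchikov [19].

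## 7 Conclusions

One quantity governs both decision problems: a sum over actions, discounted exponentially by logged information and reciprocally by online information. It determines the minimax regret for each design up to constants. Our results do not cover adaptively collected logs or smoothness above one, and we claim no contextual lower bound when $s\gamma>1$.

# Appendix

## A Proofs

### A.1 General Upper Bound (Theorem 1)

Consider epochs with $2^k\le T$. Put
$$\xi_{a,k}=(|\hat\mu_{a,2^k-1}-\mu_a|-\beta)_+,\qquad b_{a,k}=\eta u_{a,k}^{3/4}.$$
By (1), $\mathbb E\xi_{a,k}^4\le\eta^4u_{a,k}^2$. For an optimal action $a^*$, let $Z=\sum_k(\xi_{a^*,k}-b_{a^*,k}-\eta)_+$. If $a$ is played in its epoch $k$, comparing its index with that of $a^*$ gives
$$\mu_{a^*}-\mu_a\le2\beta+3\eta+Z+(\xi_{a,k}-\eta)_++(b_{a,k}-\eta)_+.\tag{2}$$

We use $(\xi-c)_+\le\xi^4/c^3$ and the fact that $u_{a,k}$ halves in each epoch. First,
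$$\mathbb EZ\le\eta\sum_k\min\{u_{a^*,k}^2,u_{a^*,k}^{-1/4}\}\le\eta\Big(\frac43+\frac1{1-2^{-1/4}}\Big)\le8\eta.$$
Second, epoch $k$ has at most $2^k=v_a/(\eta^2u_{a,k})$ plays. The last two terms of (2), summed over the plays of $a$, therefore have expectation at most
$$\frac{v_a}\eta\sum_k\Big(\min\{u_{a,k},u_{a,k}^{-1/2}\}+u_{a,k}^{-1/4}\mathbf 1\{u_{a,k}>1\}\Big)\le\frac{12v_a}\eta.$$
Hence $R\le2\beta T+11\eta T+12\sum_av_a/\eta$, which is the claim. ∎

### A.2 General Lower Bound (Theorem 2)

Let $L_a=\mathbb E_{+a}[1-\phi_a]+\mathbb E_{-a}[\phi_a]$. We show that
$$L_a\le1/4\quad\Longrightarrow\quad\mathbb E_0\phi_a\ge4\zeta_a.\tag{3}$$
Since the $\phi_a$ sum to one, the actions with $L_a\le1/4$ then have total weight $\sum\zeta_a\le1/4\le H/2$. The theorem follows.

Fix $a$ with $L_a\le1/4$, and write $D=\nu_af_a^2$ and $V=V_a$. For $|z|\le1/2$, the KL divergence from a sign with mean $0$ to one with mean $z$ is $-\frac12\log(1-z^2)\le z^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm a})\le\theta^2(D+V)$. As $\mathbb E_{+a}\phi_a-\mathbb E_{-a}\phi_a\ge3/4$, Pinsker's inequality yields
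$$\theta^2(D+V)\ge9/32.\tag{4}$$

Let $p=\mathbb E_0[\phi_a\mid\mathcal L]$ and $q=\mathbb E_{+a}[\phi_a\mid\mathcal L]$. Given the log, the divergence between the online histories is at most $\theta^2Vp$. Thus $q-p\le\sqrt{\theta^2Vp/2}$. If $q\ge1/2$, then either $p\ge1/4$ or $\theta^2Vp\ge1/8$. In both cases $p\ge1/(4+8\theta^2V)$.

By Markov's inequality, $\mathbb P_{+a}(q\ge1/2)\ge1/2$. Under $\mathbb P_0$, the likelihood ratio of the log has second moment
$$\prod_i\Big(1+\theta^2\,\mathbb E\big[f_a(x_i)^2\mathbf 1\{a_i=a\}\big]\Big)\le e^{\theta^2D}.$$
Cauchy–Schwarz gives $\mathbb P_0(q\ge1/2)\ge e^{-\theta^2D}/4$. Using (4) in the denominator,
$$\frac{\mathbb E_0\phi_a}{\zeta_a}\ge\frac{e^{(1-\theta^2)D}(1+V)}{16+32\theta^2V}\ge\frac{(D+V)/2}{89\,\theta^2(D+V)}>4.$$
This proves (3). ∎

### A.3 Context-independent Decisions (Theorem 3)

**Lower bound.** For $0<\epsilon<\epsilon^*$, choose $f_a\in\mathcal F$ with $Pf_a\ge\epsilon$ whose terms in $H(\epsilon)$ sum to at least $1/2$. Apply Theorem 2 with $\mu_0=0$, $\phi_a=T^{-1}\sum_t\pi_t(a)$ and $V_a=TPf_a^2$. All these models are permitted, since $\mathcal F$ is symmetric and convex.

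The regret is at least $\theta T\epsilon\,\mathbb E_{+a}[1-\phi_a]$ under $\mathbb P_{+a}$, and at least $\theta T\epsilon\,\mathbb E_{-a}[\phi_a]$ under $\mathbb P_{-a}$. Draw $a$ with probability $\zeta_a/H$ and draw a uniform sign. The average regret is at least $\theta T\epsilon/16=T\epsilon/512$.

**Upper bound.** Fix $\epsilon>\epsilon^*$. If no $f\in\mathcal F$ has $Pf\ge\epsilon$, every algorithm has $R\le2T\epsilon$. Otherwise, let $m_a>0$ be $T$ times the $a$-th term of $H(\epsilon)$, so that $\sum_am_a\le T/2$. Fix $a$ and $n<T$, and put
$$u=\frac{m_a}{n+1},\quad\ell=1+(\log(1/u))_+,\quad\lambda=4\max\{1,\sqrt u\},\quad\omega=\lambda\epsilon,\quad\nu=\nu_a+nP.$$

**Step 1: if $f\in\mathcal F$ and $\nu f^2\le\ell$, then $Pf\le\omega$.** Suppose not. Then $g=f/\lambda\in\mathcal F$ has $Pg\ge\epsilon$, so $e^{-\nu_ag^2}\le m_a/T+m_aPg^2$. Since $(n+1)Pf^2\le\ell+1\le2\ell$, we obtain
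$$e^{-\ell/16}\le\min\{1/2,u\}+2u\ell/\lambda^2.$$
If $\ell\le2$, the left side is at least $7/8$ and the right side is at most $5/8$. If $\ell>2$, then $u=e^{1-\ell}$, and the right side is at most $e^{1-7\ell/8}<e^{-\ell/16}$. Both cases are contradictions.

**Step 2: the weights.** We claim that some function $w$ satisfies
$$\nu w^2\le\omega^2/\ell,\qquad|w|\le\omega/\ell,\qquad\sup_{f\in\mathcal F}|Pf-\nu(wf)|\le\omega.\tag{5}$$
The first two constraints define a convex, weakly compact set $\mathcal W\subset L^2(\nu)$.

For each $f\in\mathcal F$, some $w\in\mathcal W$ has $Pf-\nu(wf)\le\omega$. If $\nu f^2\le\ell$, take $w=0$. Otherwise, Step 1 and scaling give $Pf\le\omega\sqrt{\nu f^2/\ell}$, and we take $w=\omega f/\sqrt{\ell\,\nu f^2}$.

The minimax theorem [20] exchanges minimum and supremum for a payoff that is affine on each of two convex sets, if the minimizing set is compact and the payoff is continuous on it. Thus one $w$ works for all $f$. Symmetry of $\mathcal F$ gives the absolute value in (5).

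**Step 3: the estimate.** Let $\hat\mu_{a,n}=\sum w(x)y$, summed over the logged observations of $a$ and its first $n$ online observations. Its bias is at most $\omega$ by (5). Its centered version $S$ is a sum of independent terms bounded by $2\omega/\ell$, with total variance at most $\omega^2/\ell$. For $z\ge3$, Bernstein's inequality gives
$$\mathbb P(|S|\ge z\omega)\le2\exp\Big(-\frac{\ell z^2}{2+4z/3}\Big)\le2e^{-\ell z/2}.$$
Integrating the tail,
$$\mathbb E(|S|-4\omega)_+^4\le768e^{-2\ell}\omega^4\le(13\epsilon\sqrt u)^4.$$
Since $5\omega\le20\epsilon+20\epsilon\sqrt u$, condition (1) holds with $\beta=20\epsilon$ and $v_a=(33\epsilon)^2m_a$. Theorem 1 gives $R\le(40+23\cdot33/\sqrt2)T\epsilon\le600T\epsilon$. Let $\epsilon\downarrow\epsilon^*$. ∎

### A.4 Upper Bound for the Forest (Theorem 4, part 1)

In this section and the next, $\lesssim$ hides constants that depend only on $d,s,\Lambda$.

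**Lemma 1.** *The function $r$ is 1-Lipschitz and bounded away from zero. We have $H(x,h)>1/2$ for $h<r(x)$, and $H(x,r(x))\le1/2$ if $r(x)<1$.*

*Proof.* The function $H(x,\cdot)$ is nonincreasing and right-continuous. Inclusion of balls gives $H(x',h+\|x-x'\|_\infty)\le H(x,h)$. Finally, $H(x,h)\ge2e^{-Ih^{2s}}/(1+Th^{2s+d})$, which exceeds $1/2$ for small $h$. ∎

**Lemma 2 (cf. [16]).** *A closed ball centered in $\mathcal X$ with diameter less than $h_j/B$ lies in some depth-$j$ node.*

*Proof.* In each coordinate, tree $b$ cuts at the points $(b2^j+zB)h_j/B$, $z\in\mathbb Z$. Since $B$ is odd, different trees have different cut points. So in each coordinate the ball meets a cut of at most one tree. As $B>d$, some tree does not cut it. ∎

For a depth-$j$ node $Q$, let $\mathcal E(Q,a,\ell,y)$ be the following event: the list of $(Q,a)$ reaches $\ell$ blocks, and the median of the first $\ell$ block means differs from $\mu(x,a)$ by more than $(1+y)\epsilon_j$ for some $x\in Q\cap\mathcal X$.

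**Lemma 3.** *For $\ell,y\ge1$, this event has probability at most $(ey)^{-\ell}$, conditionally on the logged contexts and actions.*

*Proof.* Take the noise terms in list order, and pad them with zeros after the horizon. An item's membership in the list is decided before its outcome is observed. Hence these terms are martingale differences with conditional variance at most one.

Given the earlier blocks, Chebyshev's inequality bounds by $1/(32y^2)$ the probability that a block's average noise exceeds $y\epsilon_j$ in absolute value. The mean varies by at most $\epsilon_j$ on $Q$, so the event requires at least $\ell/2$ such blocks. Its probability is at most $2^\ell(32y^2)^{-\ell/2}\le(ey)^{-\ell}$. ∎

**Step 1: classify the rounds.** Put
$$G_J=\{x\in\operatorname{supp}P:J(x)=J\},\qquad q_J=\min\{P(r>h_{J+2}),\,M\epsilon_J^\gamma\}.$$
On $(\epsilon_{J+3},\epsilon_{J+2})$, the integrand of $\Phi$ is at least $8^{-d}q_J$. Therefore
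$$T\sum_{J\ge0}\epsilon_Jq_J\lesssim\Phi.\tag{6}$$

Let $\lambda_k=4^{sk}/(66c_0(k+1))$. Choose $k_0=k_0(d,s)$ so that $2^k>2B$ and $\lambda_k\ge1$ for all $k\ge k_0$.

By Assumption 2, rounds with $x_t\in G_J$ and $\Delta_{a_t}(x_t)\le8\epsilon_{J-k_0}$ contribute $\lesssim T\epsilon_Jq_J$ to the regret. Gaps are at most two, so every other round with $x_t\in G_J$ satisfies
$$8\epsilon_j<\Delta_{a_t}(x_t)\le8\epsilon_{j-1}$$
for some $1\le j\le J-k_0$. Call it a round of type $(J,j)$, and write $k=J-j$. We will prove
$$\mathbb E[\text{number of rounds of type }(J,j)]\lesssim(k+1)4^{-sk}\,Tq_J.\tag{7}$$
Each such round costs at most $16\cdot2^{sk}\epsilon_J$. Since $\sum_k(k+1)2^{-sk}$ is finite, (6) and (7) give part 1.

**Step 2: rounds in which the best action is underestimated.** Fix $x\in G_J$, and let $a^*$ be its optimal action of smallest index. Suppose $U(x,a^*)<\mu(x,a^*)-4\epsilon_j$. Then $\mathcal E(Q,a^*,\ell,y)$ occurs for a node $Q\ni x$ of some depth $i\le J$, with $\ell\ge c_0(J-i+1)$ and $y=2^{s(i-j)_+}$.

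Since $(J-i)+(i-j)_+\ge k$, Lemma 3 bounds the probability by
$$2B\sum_{i\le J}e^{-c_0(J-i)}2^{-c_0s(i-j)_+}\le2B\,2^{-c_0sk}\sum_{n\ge0}(2/e)^n\lesssim2^{-(d+2)k}.$$
The contexts at which type $(J,j)$ is possible have mass at most
$$\min\{P(G_J),M(16\epsilon_j)^\gamma\}\lesssim2^{dk}q_J.$$
As $x_t$ is independent of the past, the expected number of these rounds is $\lesssim4^{-k}Tq_J$. This satisfies (7).

In every remaining round of type $(J,j)$, the choice of $a_t$ implies
$$U(x_t,a_t)>\mu(x_t,a_t)+4\epsilon_j.\tag{8}$$

**Step 3: count the relevant nodes.** Let $\mathcal Q$ consist of the depth-$j$ nodes $Q$ for which there is a point $x_Q\in G_J$ such that:

- $\mathbb B(x_Q,r(x_Q))\subset Q$;
- some action has gap in $(8\epsilon_j,8\epsilon_{j-1}]$ at $x_Q$.

This family is deterministic. By Lemma 2, each round of type $(J,j)$ has its context in a member of $\mathcal Q$.

On $\mathbb B(x_Q,h_j)\cap\mathcal X$, that action has gap in $(6\epsilon_j,18\epsilon_j]$. These balls each have mass at least $h_j^d/\Lambda$, and they overlap at most $3^dB$ times. Assumption 2 gives $|\mathcal Q|h_j^d\lesssim M\epsilon_j^\gamma$. Since $s\gamma\le d$, it follows that $|\mathcal Q|h_J^d\lesssim M\epsilon_J^\gamma$.

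On $\mathbb B(x_Q,r(x_Q)/2)\cap\mathcal X$, Lemma 1 gives $r>h_{J+2}$. These balls each have mass $\gtrsim h_J^d$, and they overlap at most $B$ times. Combining the two counts,
$$|\mathcal Q|\,h_J^d\lesssim q_J.\tag{9}$$

**Step 4: count the rounds in one node.** Fix $Q\in\mathcal Q$. Let $n_Q$ be the number of rounds of type $(J,j)$ that satisfy (8) and have $x_t\in Q$. By (9), it suffices to show that
$$\mathbb En_Q\lesssim(k+1)4^{-sk}Th_J^d.\tag{10}$$

Put $\ell_0=c_0(k+1)$, and let $N_a$ be the number of logged items of $a$ in $Q$. Call a pair $(a,\ell)$ *bad* if $\ell\ge\lfloor N_a/m_j\rfloor$ and either $\ell<\ell_0$ or $\mathcal E(Q,a,\ell,1)$ occurs. In a counted round, the current pair $(a_t,\ell_{Q,a_t})$ is bad. Otherwise $Q$ would enter the minimum defining $U(x_t,a_t)$ and contradict (8).

Let $W$ be the number of bad pairs. By Lemma 3, a pair is bad with conditional probability at most $e^{1-\ell/\ell_0}$. Since $N_a$ is a sum of independent indicators, $\mathbb Ee^{-zN_a}\le e^{-z\nu_a(Q)/2}$ for $0\le z\le1$. Write
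$$r_Q=r(x_Q),\qquad D_a=r_Q^{2s}\nu_a(\mathbb B(x_Q,r_Q)),\qquad V=Tr_Q^{2s+d}.$$
Using $m_j\le33\epsilon_j^{-2}$ and $D_a\le\epsilon_J^2\nu_a(Q)$, we get
$$\mathbb EW\lesssim\ell_0\sum_a\mathbb Ee^{-N_a/(m_j\ell_0)}\le\ell_0\sum_ae^{-\lambda_kD_a}.$$
Because $J\ge1$, Lemma 1 gives $\sum_ae^{-D_a}\le(1+V)/2$.

*Case $V\ge1/2$.* Here $\mathbb EW\lesssim\ell_0V$. Each counted round lengthens the list, so a bad pair accounts for at most $m_j$ rounds. Thus $\mathbb En_Q\lesssim\ell_0m_jV\lesssim\ell_04^{-sk}Th_J^d$.

*Case $V<1/2$.* Here $\sum_ae^{-\lambda_kD_a}\le(3/4)^{\lambda_k}$. Whether some current pair is bad is determined before $x_t$ is drawn. Hence
$$\mathbb En_Q\le TP(Q)\,\mathbb P(W\ge1)\lesssim\ell_0Th_J^d\,2^{dk}(3/4)^{\lambda_k}.$$
Since $\lambda_k$ grows exponentially in $k$, we have $2^{dk}(3/4)^{\lambda_k}\lesssim4^{-sk}$.

This proves (10), and hence (7). ∎

### A.5 Contextual Lower Bound (Theorem 4, part 2)

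Let $M'=M/M_0\ge1$, where $M_0\ge1$ is chosen in Step 3. No hidden constant in Steps 1–3 depends on $M_0$.

**Step 1: choose the hard contexts.** Set
$$\eta=\inf\big\{\epsilon>0:P(r^s>\epsilon)<\min\{1,M'\epsilon^\gamma\}\big\},\qquad p=\min\{1,M'\eta^\gamma\}.$$
By Lemma 1, $0<\eta\le1$. Taking one-sided limits gives $P(r^s>\eta)\le p\le P(r^s\ge\eta)$.

Since $P$ has no atoms, there is a set $S\subset\operatorname{supp}P$ of mass $p$ on which $r^s\ge\eta$ and which contains all support points with $r^s>\eta$. Splitting the integral at $\eta$,
$$\frac{\Phi}{M_0T}\le\eta p+\int(r^s-\eta)_+\,dP=\int_Sr^s\,dP.\tag{11}$$

**Step 2: choose disjoint balls.** Take a maximal disjoint family of balls $\mathbb B(z_i,r_i/4)$, where $z_i\in S$ and $r_i=r(z_i)$. It is finite by Lemma 1. By maximality, each $x\in S$ can be assigned an index $i$ with $\|x-z_i\|_\infty\le(r(x)+r_i)/4$. Lemma 1 then gives $\|x-z_i\|_\infty\le2r_i/3$ and $r(x)\le2r_i$. So the points assigned to $i$ contribute $\lesssim r_i^{s+d}$ to the last integral in (11).

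Call a ball *large* if $r_i>2\eta^{1/s}$, and *small* otherwise. Keep all large balls. Keep $\lceil p\eta^{-d/s}\rceil$ small balls, or all of them if there are fewer. We claim that the kept balls satisfy
$$\sum_ir_i^d\lesssim M'\eta^\gamma,\qquad\sum_ir_i^{s+d}\gtrsim\int_Sr^s\,dP.\tag{12}$$

For the first bound, $r^s>\eta$ on every large ball, so these balls contribute $\lesssim p$. The kept small balls contribute $\lesssim p+\eta^{d/s}\le2M'\eta^\gamma$.

The second bound needs an argument only if a small ball was discarded. In that case the kept small balls contribute at least $p\eta$ to the sum. All points assigned to small balls together contribute at most $4p\eta$ to the integral.

**Step 3: construct the models.** For each kept ball, let
$$f_i(x)=\Lambda^{-1/2}\big(r_i/4-\|x-z_i\|_\infty\big)_+^s.$$
Given actions $\alpha_i$ and signs $\sigma_i$, use outcomes in $\{-1,1\}$ with means
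$$\mu(x,a)=\theta\sum_i\sigma_i\mathbf 1\{a=\alpha_i\}f_i(x).$$
The supports are disjoint, so the Hölder constant is at most $2\theta$ and Assumption 1 holds.

All gaps vanish outside the balls. In ball $i$, every positive gap equals $\theta f_i(x)$. The set $\{0<\theta f_i\le\delta\}$ is a shell of width $\lesssim\delta^{1/s}$. Since $r_i\ge\eta^{1/s}$ and $\gamma\le1/s$, its mass is
$$\lesssim r_i^d\min\{1,\delta^{1/s}/r_i\}\le r_i^d(\delta/\eta)^\gamma.$$
By (12), the total mass is at most $C_1M'\delta^\gamma$ for some $C_1=C_1(d,s,\Lambda)\ge1$. Taking $M_0=C_1$ verifies Assumption 2.

**Step 4: apply Theorem 2 in each ball.** For ball $i$, use the function $f_i$ for every action, and set
$$\phi_a=\frac1{TPf_i}\sum_t\int f_i(x)\pi_t(a\mid x)\,P(dx),\qquad V_a=T\|f_i\|_\infty Pf_i.$$
These satisfy the hypotheses on $\phi_a$ in Theorem 2. Moreover,
$$V_a\le T(r_i/2)^{2s+d},\qquad\nu_af_i^2\le(r_i/2)^{2s}\nu_a(\mathbb B(z_i,r_i/2)).$$
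So the weights $\zeta_{i,a}$ of Theorem 2 sum to at least $H(z_i,r_i/2)>1/2$.

Independently for each ball, draw $\alpha_i$ with probabilities proportional to $\zeta_{i,a}$, and draw $\sigma_i$ uniformly. Condition on the draws in the other balls, which define $\mu_0$. The regret in ball $i$ is $\theta TPf_i\,\mathbb E_{+a}[1-\phi_a]$ when $(\alpha_i,\sigma_i)=(a,+1)$, and $\theta TPf_i\,\mathbb E_{-a}[\phi_a]$ when $(\alpha_i,\sigma_i)=(a,-1)$.

By Theorem 2, its average is at least $\theta TPf_i/16\gtrsim Tr_i^{s+d}$. Summing over $i$ and using (11) and (12) gives $R^*\ge c\Phi$.

Finally, when $\gamma=0$, neither the model class nor $\Phi=T\int r^s\,dP$ depends on $M\ge1$. This gives the last assertion of the theorem. ∎

### A.6 Example 1 and Corollary 1

**Example 1.** Let $p=T^{-1/2}$, and let $\mathcal F$ contain all functions into $[-1,1]$. Write $f_1$ and $f_2$ for the values of $f$ on the logged and missing types.

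For $\epsilon=T^{-3/4}$, the choice $(f_1,f_2)=(0,\epsilon/p)$ gives $H(\epsilon)\ge1$. For $\epsilon=4T^{-3/4}$, the condition $Pf\ge\epsilon$ forces $f_1\ge\epsilon/2$ or $pf_2\ge\epsilon/2$. Then $\nu_af^2\ge4$ or $TPf^2\ge4$, so $H(\epsilon)\le2/5$. Theorem 3 gives $R^*\asymp T^{1/4}$.

With no log, Theorem 3 gives $R^*\asymp\sqrt T$. With the log alone, a unit difference between the actions on the missing type cannot be detected, which costs order $Tp=\sqrt T$. Choosing the best logged average attains this order. ∎

**Corollary 1.** For $h\le1$, we have $\nu_1(\mathbb B(x,h))\asymp Ih^d(x_{(1)}+h)^\tau$, and $\nu_2\ge\nu_1$. Hence
$$r(x)\asymp\min\big\{T^{-1/(d+2)},\ (Ix_{(1)}^\tau)^{-1/(d+2)},\ I^{-1/(d+2+\tau)}\big\}.$$
Put $g(\epsilon)=(I\epsilon^{d+2})^{-1/\tau}$ and $\eta=I^{-1/(d+2+\gamma\tau)}$. Then $g(\eta)=\eta^\gamma$, and $\eta\le I^{-1/(d+2+\tau)}$ because $\gamma\le1$.

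For the upper bound, $P(r>\epsilon)\lesssim g(\epsilon)$. Since $\tau<d+2$, we have $\int_\eta^\infty g\lesssim\eta^{1+\gamma}$, and so $\Phi\lesssim T\eta^{1+\gamma}$. Also $r\lesssim T^{-1/(d+2)}$, which gives $\Phi\lesssim T^{1-(1+\gamma)/(d+2)}$.

For the lower bound, let $\epsilon$ be at most a small constant times $\min\{T^{-1/(d+2)},\eta\}$. Then $P(r>\epsilon)\gtrsim\min\{1,g(\epsilon)\}\ge\epsilon^\gamma$. Integrating gives the matching bound on $\Phi$, and Theorem 4 completes the proof. ∎
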